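# Sharp Activation Conditions for an Inertial Subgradient Extragradient-Type Algorithm for Infinitely Many Zero, Equilibrium and Fixed Point Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Halpern-type inertial algorithm for a consistent, possibly uncountable, family of problems in a reflexive Banach space. The family may contain pseudomonotone equilibrium problems of Lipschitz type, fixed point problems for demiclosed Bregman demigeneralized mappings with nonpositive constant, and monotone inclusions whose forward operator is everywhere defined and bounded on bounded sets. The Bregman function is strongly coercive and Legendre, and is uniformly smooth and totally convex on bounded sets. Each iteration treats one problem only. For anchor weights with $\mu_n\to0$ and $\sum\mu_n=\infty$, we prove strong convergence to the Bregman projection of the anchor onto the solution set in three situations.

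1. Each problem is visited in all but finitely many blocks $G$ of a sufficiently fine partition of time. For strongly convex Bregman functions, and for $\frac1p\|\cdot\|^p$ on $L_p$, it suffices that $|G|\sum_{n\in G}\mu_n\to0$.
2. The order is stationary and ergodic. Convergence holds in mean, and almost surely if $\mu_n$ is nonincreasing and $\sup n\mu_n<\infty$.
3. The order is i.i.d. Convergence holds almost surely if $\mu_n\log n\to0$.

For uncountable families we assume separability and measurability. The two almost sure conditions are necessary among nonincreasing weights, and the block condition is sharp for countable families in the Euclidean plane.

*2020 Mathematics Subject Classification.* 47H09, 47J25, 60F15.

*Key words and phrases.* Equilibrium problem, Maximal monotone operator, Bregman demigeneralized mapping, Halpern iteration, Random activation.

## 1. Introduction

Let $X$ be a real reflexive Banach space with dual $X^*$, and let $C\subset X$ be nonempty, closed and convex. We are concerned with three problems. The inclusion problem for operators $B,M:X\to2^{X^*}$ asks for $x$ with
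$$0\in(B+M)x. \tag{1.1}$$
The equilibrium problem for a bifunction $g$ asks for $x\in C$ with
$$g(x,y)\ge0\quad\text{for all }y\in C, \tag{1.2}$$
and its solution set is written $EP(g,C)$. The fixed point problem for $S:C\to X$ asks for a point of $F(S)=\{x:Sx=x\}$.

A standard way to obtain norm convergence for such problems is Halpern's [14]: at step $n$ the iterate is pulled towards an anchor $v$ with weight $\mu_n$. Hieu [16] combined it, for (1.2), with the subgradient extragradient method of Censor, Gibali and Reich [9]. Bregman splitting methods for (1.1) are studied in [6, 19].

Ali and Alasan [1] recently treated finitely many problems of all three kinds with a scheme of the form
$$\begin{cases}\theta_n=\nabla f^*\big((1-\sigma_n)\nabla f(x_n)+\sigma_n\nabla f(x_{n-1})\big),\\ x_{n+1}=\nabla f^*\big(\mu_n\nabla f(v)+(1-\mu_n)\nabla f(r_n)\big).\end{cases} \tag{1.3}$$
Their point $r_n$ is computed from $\theta_n$ using all the bifunctions and all the pairs $(B,M)$, together with a fixed point step. Their Theorem 3.4 asserts strong convergence to some common solution when $\mu_n\to0$, $\sum\mu_n=\infty$ and $\sigma_n=o(\mu_n)$.

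For large or infinite families one has to activate the problems one at a time. The anchor then undoes the work on a problem while that problem waits, so the question is how long it may wait.

For deterministic orders, Bauschke [2] treated the cyclic Halpern iteration, and Hirstoaga [17] anchored schemes with varying operators. Countable families have been handled by outer approximation, with bounded waiting times in [10], and recently by hybrid projections in [26, 27]. For products without an anchor, Tseng [24] allowed cycles of growing length.

For measurable families, Butnariu and Iusem [7] integrate over the index at each step. Independent sampling without an anchor is studied in [11, 15]. Iiduka [18] considers randomized Halpern-type methods for firmly nonexpansive mappings, and Madariaga [20] a strongly convergent stochastic Haugazeau method in Hilbert space.

In this paper we keep the outer iteration (1.3), together with the conditions of [1] on $f$, and compute $r_n$ from a single member of an arbitrary family. Theorem 3.5 gives sufficient conditions for convergence, and Theorem 3.6 shows that they are sharp.

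| Order | Sufficient condition | Counterexample whenever |
|---|---|---|
| each problem in every late block $G$; $f$ strongly convex, or $\frac1p\Vert\cdot\Vert^p$ on $L_p$ | $\vert G\vert\sum_G\mu_n\to0$ | $\liminf\vert G\vert\sum_G\mu_n>0$ (in $\mathbb R^2$) |
| stationary ergodic, $\mu_n$ nonincreasing | $\sup n\mu_n<\infty$ | $\sup n\mu_n=\infty$ |
| i.i.d., $\mu_n$ nonincreasing | $\mu_n\log n\to0$ | $\mu_n\log n\not\to0$ |

The last two rows concern almost sure convergence. For uncountable families they assume a separable space and measurable steps. No error bound, compactness or mixing rate is assumed. To our knowledge these thresholds are new for the Halpern iteration even in Hilbert space.

One hypothesis of [1] has to be changed. There $B$ is an arbitrary Bregman inverse strongly monotone operator, and Example 5.2 shows that [1, Theorem 3.4] is false in that generality. We allow such an operator when it shares a zero with $M$. We also allow every maximal monotone $B$ that is everywhere defined and bounded on bounded sets.

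## 2. Preliminaries

Weak and strong convergence are denoted by $\rightharpoonup$ and $\to$. Throughout we assume, as in [1], that

**(F)** $f:X\to\mathbb R$ is a strongly coercive Legendre function, and on bounded sets it is bounded, uniformly Fréchet differentiable and totally convex.

We write $D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. Directly from the definition,
$$\langle\nabla f(x),y-z\rangle=D(z,x)-D(y,x)+f(y)-f(z), \tag{2.1}$$
$$\langle\nabla f(x)-\nabla f(y),z-y\rangle=D(z,y)+D(y,x)-D(z,x). \tag{2.2}$$
If $\nabla f(w)=(1-t)\nabla f(x)+t\nabla f(y)$ with $t\in[0,1]$, then (2.1) gives
$$D(z,w)=(1-t)\big[D(z,x)-D(w,x)\big]+t\big[D(z,y)-D(w,y)\big]. \tag{2.3}$$

**Lemma 2.1** (see [3, 7, 21]).

1. *$\nabla f$ and $\nabla f^*$ are mutually inverse, and both are bounded and uniformly continuous on bounded sets.*
2. *If $\{D(x_n,y_n)\}$ and one of $\{x_n\},\{y_n\}$ are bounded, then so is the other.*
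3. *For bounded sequences, $D(x_n,y_n)\to0$ if and only if $\|x_n-y_n\|\to0$.*
4. *The Bregman projection $\bar x=P_C^fx$, the minimizer of $D(\cdot,x)$ on $C$, satisfies $\langle\nabla f(x)-\nabla f(\bar x),z-\bar x\rangle\le0$ and $D(z,\bar x)+D(\bar x,x)\le D(z,x)$ for $z\in C$.*

**Lemma 2.2** (see [3, 22]). *Let $M$ be maximal monotone.*

1. *For $h>0$, $(\nabla f+hM)^{-1}$ is single-valued and defined on all of $X^*$. We put $Res^f_M=(\nabla f+M)^{-1}\circ\nabla f$.*
2. *If $x_n\rightharpoonup p$, $a_n\in Mx_n$ and $a_n\to0$, then $0\in Mp$.*
3. *If $B$ is maximal monotone with domain $X$, then $B+M$ is maximal monotone.*

If $m\in Mz$ and $y=(\nabla f+hM)^{-1}\zeta$, then
$$f(y)-f(z)\le\langle\nabla f(y),y-z\rangle\le\langle\zeta-hm,y-z\rangle. \tag{2.4}$$
By strong coercivity, $y$ therefore stays bounded when $\zeta$ is bounded and $h\le1$.

A mapping $S:C\to X$ with $F(S)\neq\emptyset$ is *$(k,0)$-Bregman demigeneralized* if
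$$\langle\nabla f(x)-\nabla f(Sx),x-z\rangle\ge(1-k)D(x,Sx)\qquad(x\in C,\ z\in F(S)).$$
For $k\le0$, (2.2) then gives $D(z,Sx)\le D(z,x)$.

An operator $B:X\to X^*$ is *Bregman inverse strongly monotone* if $\langle Bx-By,B^fx-B^fy\rangle\ge0$ for all $x,y$, where $B^f=\nabla f^*\circ(\nabla f-B)$.

We shall need the least cost of travelling a given distance in a given number of moves. For $0<\delta\le\rho$ and $\ell\in\mathbb N$, let
$$\Psi_{\rho,\delta}(\ell)=\inf\sum_{k=1}^{3\ell}\min\{D(y_k,y_{k-1}),D(y_{k-1},y_k)\}.$$
The infimum is over all $y_0,\dots,y_{3\ell}$ of norm at most $\rho$, two of which are at distance at least $\delta$.

**Lemma 2.3.** *The function $\Psi_{\rho,\delta}$ is finite, positive and nonincreasing. Moreover, $\inf_\ell\ell\,\Psi_{\rho,\delta}(\ell)>0$ in each of the following cases:*

1. *on each ball, $D(x,y)\ge c\|x-y\|^2$ for some $c>0$;*
2. *$X=L_p$ with $1<p<\infty$, and $f=\frac1p\|\cdot\|^p$.*

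*Proof.* Finiteness is clear, and monotonicity follows by repeating points. Some move has length at least $\delta/(3\ell)$, so positivity follows from Lemma 2.1(3).

In case 1, let $\Phi$ be the identity. In case 2, let $\Phi x=|x|^{p/2}\operatorname{sgn}x\in L_2$ be the Mazur map, whose inverse is uniformly continuous on bounded sets [5, Section 9.1].

In both cases $D(x,y)\ge c\|\Phi x-\Phi y\|^2$ on the ball. In case 2 this follows by integrating the scalar inequality. The two sides of the scalar inequality are $p$-homogeneous, continuous, and positive off the diagonal. At nonzero diagonal points their quotient, without the factor $c$, tends to $2(p-1)/p^2$. So the quotient has a positive lower bound on the unit circle.

Finally, $\|x-y\|\ge\delta$ implies $\|\Phi x-\Phi y\|\ge\delta'$ on the ball, for some $\delta'>0$. The Cauchy–Schwarz inequality gives $\Psi_{\rho,\delta}(\ell)\ge c\delta'^2/(3\ell)$. $\square$

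Besides Birkhoff's ergodic theorem, we use two facts from probability.

**Lemma 2.4.**

1. (Hoeffding's inequality) *If finitely many independent variables satisfy $0\le Y_i\le c_i$, then $\mathbb P\big(\sum(Y_i-\mathbb EY_i)>t\big)\le\exp(-2t^2/\sum c_i^2)$ for $t>0$.*
2. ([8, Theorem III.23]) *If $(\Xi,\mathcal S,\pi)$ is a probability space and $X$ is separable, then the projection onto $\Xi$ of a set in $\mathcal S\otimes\mathcal B(X)$ belongs to the $\pi$-completion of $\mathcal S$.*

## 3. Main Results

**Definition 3.1.** An *admissible problem* consists of a nonempty closed convex set $F\subset X$ and mappings $T_n:X\to X$, called its steps, such that:

- **(A1)** $D(z,T_nx)\le D(z,x)$ for all $z\in F$, $x\in X$ and $n\geq1$;
- **(A2)** if $n_k\to\infty$, $x_k\rightharpoonup p$ and $\|T_{n_k}x_k-x_k\|\to0$, then $p\in F$.

Let $(F_\xi,T_{\xi,n})$, $\xi\in\Xi$, be admissible problems, and let $\xi_1,\xi_2,\ldots\in\Xi$ be the order of activation. For $v,x_0,x_1\in X$, the algorithm is
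$$\begin{cases}\theta_n=\nabla f^*\big((1-\sigma_n)\nabla f(x_n)+\sigma_n\nabla f(x_{n-1})\big),\\[2pt] r_n=\nabla f^*\big(\tfrac12\nabla f(\theta_n)+\tfrac12\nabla f(T_{\xi_n,n}\theta_n)\big),\\[2pt] x_{n+1}=\nabla f^*\big(\mu_n\nabla f(v)+(1-\mu_n)\nabla f(r_n)\big),\qquad n\ge1,\end{cases} \tag{3.1}$$
where

- **(S1)** $\mu_n\in(0,1)$, $\mu_n\to0$ and $\sum\mu_n=\infty$;
- **(S2)** $\sigma_n\in[0,1]$ and $\sigma_n=o(\mu_n)$.

We use the following four types of problems, each assumed to have a solution. All sets and constants may depend on $\xi$, with no uniformity.

**Type I (equilibrium problems).** Let $K=C$ or $K=X$, and let $g:K\times K\to\mathbb R$ satisfy:

- **(P1)** for $x,y\in C$, $g(x,y)\ge0$ implies $g(y,x)\le0$;
- **(P2)** for some $c>0$, $g(x,u)-g(x,y)-g(y,u)\le c\,[D(y,x)+D(u,y)]$ whenever $x,u\in K$ and $y\in C$;
- **(P3)** $g(\cdot,y)$ is weakly sequentially upper semicontinuous on $C$ for $y\in C$;
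- **(P4)** $g(x,\cdot)$ is convex and lower semicontinuous for $x\in K$.

Put $F=EP(g,C)$. Given $x$, let $\bar x=P_K^fx$, and for $\lambda=1,\frac12,\frac14,\dots$ compute
$$y=\operatorname*{arg\,min}_{C}\{\lambda g(\bar x,\cdot)+D(\cdot,\bar x)\},\qquad u=\operatorname*{arg\,min}_{\Gamma}\{\lambda g(y,\cdot)+D(\cdot,\bar x)\}.$$
Here $\Gamma=C$ if $K=C$. If $K=X$, the subdifferential sum rule provides $w^*\in\partial g(\bar x,\cdot)(y)$ such that the half-space
$$\Gamma=\{w:\langle\nabla f(\bar x)-\lambda w^*-\nabla f(y),w-y\rangle\le0\}$$
contains $C$. We set $T_nx=u$ for the first $\lambda$ satisfying
$$\lambda\,[g(\bar x,u)-g(\bar x,y)-g(y,u)]\le\tfrac12[D(y,\bar x)+D(u,y)]. \tag{3.2}$$
We backtrack, instead of carrying a step size along as in [1], because a problem may be met only once.

**Type II (fixed point problems).** Let $S:C\to X$ be $(k,0)$-Bregman demigeneralized with $k\le0$, and let $I-S$ be demiclosed at zero. Put $F=F(S)$ and $T_n=S\circ P_C^f$.

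**Type III (monotone inclusions).** Let $B$ and $M$ be maximal monotone, with $B$ everywhere defined and bounded on bounded sets. Let $b$ be a selection of $B$, and put $F=(B+M)^{-1}(0)$. Given $x$, $n$ and an integer $N\geq1$, set $w_0=x$, $c_k=N+k$, $h_k=2/c_k$, and for $k=1,\dots,N$,
$$\begin{cases}\zeta_k=\big(c_{k-1}\nabla f(w_{k-1})+\nabla f(x)\big)/c_k,\\ y_k=(\nabla f+h_kM)^{-1}\big(\zeta_k-h_kb(w_{k-1})\big),\\ w_k=\nabla f^*\big(\nabla f(y_k)-h_k(b(y_k)-b(w_{k-1}))\big).\end{cases}$$
Take the least $N$ for which $c_kD(y_k,w_k)\le1/n$ for all $k\le N$, and let $U=\frac1N\sum_kD(y_k,x)$. Set $T_nx=w_N$ if $U\ge1/n$, and $T_nx=x$ otherwise. These are anchored steps of Tseng's method [25], with a tolerance in the test as in [23].

**Type IV (inclusions with a common zero).** Let $B$ be Bregman inverse strongly monotone and $M$ maximal monotone, with $B^{-1}(0)\cap M^{-1}(0)\ne\emptyset$. Put $F=(B+M)^{-1}(0)$ and $T_n=Res^f_M\circ B^f$.

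**Lemma 3.2.** *Problems of Types I–IV have well defined steps and are admissible.*

*Proof.* In the situation of (A2), Lemma 2.1(1) gives
$$D(w,x_k)-D(w,T_{n_k}x_k)\to0\quad\text{for every }w\in X. \tag{3.3}$$

*Type I.* By (P1) and (P2), $g(y,y)=0$ on $C$. We claim that
$$F=\{z\in C:g(y,z)\le0\text{ for all }y\in C\},$$
which is closed and convex. One inclusion is (P1). Conversely, let $z$ belong to the right side, let $y\in C$, and put $y_t=ty+(1-t)z$. Then $0=g(y_t,y_t)\le tg(y_t,y)$, and (P3) gives $g(z,y)\ge0$ as $t\downarrow0$.

The two minimizers exist and are unique by strong coercivity and strict convexity. By (P2), the search ends with $\lambda\ge\min\{1,1/(4c)\}$. For $w\in C$ we have
$$\lambda[g(\bar x,u)-g(\bar x,y)]\ge\langle\nabla f(\bar x)-\nabla f(y),u-y\rangle,$$
$$\lambda[g(y,w)-g(y,u)]\ge\langle\nabla f(\bar x)-\nabla f(u),w-u\rangle.$$
The first inequality is the optimality of $y$ if $K=C$. If $K=X$, it follows from $u\in\Gamma$ and the subgradient inequality. The second is the optimality of $u$. Adding them and using (2.2), (3.2) and Lemma 2.1(4), we obtain
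$$D(w,u)\le D(w,x)-D(\bar x,x)-\tfrac12[D(y,\bar x)+D(u,y)]+\lambda g(y,w). \tag{3.4}$$

Taking $w\in F$ proves (A1). In the situation of (A2), the same choice and (3.3) show that the corresponding points $y_k$ satisfy $y_k-x_k\to0$. Hence $y_k\rightharpoonup p\in C$. For arbitrary $w\in C$, (3.3) and (3.4) give $\liminf g(y_k,w)\ge0$. Thus $g(p,w)\ge0$ by (P3).

*Type II.* We have $F=\{z\in C:D(z,Sx)\le D(z,x)\text{ for all }x\in C\}$, as one sees by taking $x=z$. These constraints are affine in $z$, so $F$ is closed and convex.

With $\bar x=P_C^fx$, we have $D(z,T_nx)\le D(z,x)-D(\bar x,x)$ for $z\in F$. This gives (A1). In (A2) it gives $\bar x_k-x_k\to0$, hence $\bar x_k-S\bar x_k\to0$, and so $p\in F$.

*Type III.* The operator $A=B+M$ is maximal monotone, so $F$ is closed and convex. Put $a_k=(\zeta_k-\nabla f(w_k))/h_k$. Then $a_k\in Ay_k$ and
$$2a_k=c_{k-1}\nabla f(w_{k-1})+\nabla f(x)-c_k\nabla f(w_k).$$
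By (2.1), for every $z\in X$,
$$c_kD(z,w_k)+2\langle a_k,y_k-z\rangle+D(y_k,x)\le c_{k-1}D(z,w_{k-1})+D(z,x)+c_kD(y_k,w_k). \tag{3.5}$$

Fix $z\in F$, so that $\langle a_k,y_k-z\rangle\ge0$. If the first $k-1$ tests hold, summing (3.5) gives $D(z,w_{k-1})\le D(z,x)+1$. By Lemma 2.1 and (2.4), the points $w_{k-1},y_k,w_k$ then lie in a bounded set independent of $k$ and $N$. Consequently, for a constant $c$ independent of $k$ and $N$,
$$D(y_k,w_k)\le\langle\nabla f(y_k)-\nabla f(w_k),y_k-w_k\rangle\le c\,h_k\|y_k-w_k\|.$$
Since $h_k\le2/N$, Lemma 2.1(3) makes $\|y_k-w_k\|$ uniformly small for large $N$. Then $c_kD(y_k,w_k)\le2c\|y_k-w_k\|\le1/n$. By induction on $k$, every sufficiently large $N$ passes all the tests.

For the accepted $N$, summing (3.5) yields, for all $z\in X$,
$$2D(z,w_N)+\frac2N\sum_k\langle a_k,y_k-z\rangle+U\le2D(z,x)+\frac1n. \tag{3.6}$$
For $z\in F$ we obtain $D(z,T_nx)\le D(z,x)-\frac12(U-1/n)^+$. This proves (A1), and shows that $U\to0$ in the situation of (A2).

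Now let $\hat x=Res_A^fx$. Monotonicity and (2.2) give
$$\langle a_k,y_k-\hat x\rangle\ge D(y_k,\hat x)+D(\hat x,x)-D(y_k,x).$$
Inserting this in (3.6) with $z=\hat x$, we find
$$\frac1N\sum_k\big[D(y_k,\hat x)+D(y_k,x)\big]\le\tfrac12(3U+1/n).$$
At least one term of the average obeys the same bound. By Lemma 2.1, $\hat x-x\to0$ along the sequence in (A2). Since $\nabla f(x)-\nabla f(\hat x)\in A\hat x$, Lemma 2.2(2) gives $p\in F$.

*Type IV.* Write $T=T_n$ and $y=B^fx$. The fixed points of $T$ are the zeros of $B+M$. For a common zero $z$ of $B$ and $M$, the defining inequalities and (2.2) give
$$D(z,Tx)+D(Tx,y)+D(y,x)\le D(z,x).$$
Hence every fixed point of $T$ is a common zero, and (A1) holds. The set $F$ is closed and convex as in Type II.

In (A2), the points $x_k,y_k,Tx_k$ differ by null sequences. So $0\in Mp$ by Lemma 2.2(2), and $Bx_k\to0$. Passing to the limit in $\langle Bx_k-Bp,y_k-B^fp\rangle\ge0$ gives
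$$\langle\nabla f(p)-\nabla f(B^fp),p-B^fp\rangle\le0.$$
Thus $Bp=0$. $\square$

We next describe the orders. For $I\subset\mathbb N$, write $\mu(I)=\sum_{n\in I}\mu_n$. A *partition* divides $\mathbb N$ into consecutive finite intervals $G_1,G_2,\dots$, called blocks. It is *fine* if
$$\mu(G_j)/\Psi_{\rho,\delta}(|G_j|)\to0\qquad\text{for all }0<\delta\le\rho.$$

**Remark 3.3.** By Lemma 2.3, a partition with bounded block lengths is fine, and every fine partition has $\mu(G_j)\to0$. In the two cases of that lemma, a partition is fine as soon as
$$|G_j|\,\mu(G_j)\to0. \tag{3.7}$$

For a *deterministic order* we put $\Omega=\bigcap_{\xi\in\Xi}F_\xi$.

A *random order* is a stationary ergodic process $\{\xi_n\}$ in a measurable space $(\Xi,\mathcal S)$, with marginal law $\pi$. For it we put
$$\Omega=\{x\in X:x\in F_\xi\text{ for }\pi\text{-almost every }\xi\},$$
and we assume

**(M)** either $\Xi$ is countable and $\mathcal S=2^\Xi$, or $X$ is separable and each map $(\xi,x)\mapsto T_{\xi,n}x$ is measurable.

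The points $v,x_0,x_1$ and the weights are never random. In both settings $\Omega$ is closed and convex. If it is nonempty, we set
$$z=P_\Omega^fv,\qquad \phi_n=D(z,x_n),\qquad h(x)=\langle\nabla f(v)-\nabla f(z),x-z\rangle.$$
After discarding a null set of indices, we may assume that $z\in F_\xi$ for every $\xi$.

Let $R_{\xi,n}x=\nabla f^*\big(\frac12\nabla f(x)+\frac12\nabla f(T_{\xi,n}x)\big)$. By (2.3) and (A1),
$$d_{\xi,n}(x):=D(z,x)-D(z,R_{\xi,n}x)\ge\tfrac12D(R_{\xi,n}x,x)+\tfrac12D(R_{\xi,n}x,T_{\xi,n}x). \tag{3.8}$$
Finally, put $d_n=d_{\xi_n,n}(\theta_n)$ and
$$e_n=d_n+D(x_n,\theta_n)+D(r_n,\theta_n)+D(r_n,x_{n+1}).$$

**Lemma 3.4.** *Let $\Omega\neq\emptyset$. There are constants $\rho\ge1$, $\Lambda$ and $\Lambda'$, independent of the order, such that $x_n,\theta_n,r_n$ have norm at most $\rho$ and*
$$\phi_{n+1}\le(1-\mu_n)\phi_n+\mu_nh(x_{n+1})+\Lambda\sigma_n, \tag{3.9}$$
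$$\sum_{n\in I}e_n\le\Lambda'(1+\mu(I))\quad\text{for every finite interval }I. \tag{3.10}$$

*Proof.* Let $\Lambda=\max\{D(z,v),\phi_0,\phi_1\}$. By (2.3), (3.8) and induction, all the points lie in the bounded set $\{x:D(z,x)\le\Lambda\}$, and
$$D(z,r_n)\le\phi_n+\Lambda\sigma_n-d_n. \tag{3.11}$$
By (2.2), $D(z,v)-D(x_{n+1},v)\le h(x_{n+1})$. So (2.3) gives $\phi_{n+1}\le(1-\mu_n)D(z,r_n)+\mu_nh(x_{n+1})$, and (3.9) follows.

Also $\phi_{n+1}\le\Lambda\mu_n+D(z,r_n)$. Together with (3.11), this gives
$$d_n\le\phi_n-\phi_{n+1}+\Lambda(\mu_n+\sigma_n).$$
By (2.3) and (3.8),
$$D(x_n,\theta_n)\le\sigma_nD(x_n,x_{n-1}),\qquad D(r_n,\theta_n)\le2d_n,\qquad D(r_n,x_{n+1})\le\mu_nD(r_n,v).$$
Since $\sigma_n/\mu_n$ is bounded, summing over $I$ proves (3.10). $\square$

**Theorem 3.5.** *Let $X$ be reflexive and let $f$ satisfy (F). Consider any family of admissible problems, for instance of Types I–IV, with $\Omega\ne\emptyset$. Let $\{x_n\}$ be generated by (3.1) under (S1) and (S2), and let $z=P_\Omega^fv$.*

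**(a)** *Let the order be deterministic. Suppose that for each $\xi\in\Xi$ there is a fine partition such that $\xi$ is activated in all but finitely many of its blocks. Then $x_n\to z$.*

**(b)** *Let the order be stationary and ergodic, and assume (M). Then $\mathbb E\|x_n-z\|\to0$.*

**(c)** *If, in (b), $\{\mu_n\}$ is nonincreasing and $\sup_nn\mu_n<\infty$, then $x_n\to z$ almost surely.*

**(d)** *If, in (b), the $\xi_n$ are independent and $\mu_n\log n\to0$, then $x_n\to z$ almost surely.*

*Proof.* **Step 1: Reduction to intervals of unit weight.** Divide $\mathbb N$ into consecutive intervals $J_m$ with $1\le\mu(J_m)<2$, and let $a_m=\min J_m\ge m$. Put
$$s_m=\sum_{n\in J_m}\big(\mu_nh(x_{n+1})^++\Lambda\sigma_n\big).$$
By (3.9),
$$\phi_{a_{m+1}}\le \exp(-1)\,\phi_{a_m}+s_m,\qquad\phi_n\le\phi_{a_m}+s_m\quad(n\in J_m).$$
Hence $s_m\to0$ implies $\phi_n\to0$, and so $x_n\to z$. Likewise, $\mathbb Es_m\to0$ implies $\mathbb E\phi_n\to0$. By Lemma 2.1(3), $x_n\to z$ then holds in probability, and by boundedness in mean.

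**Step 2: Finitely many sets of indices detect all points with $h\ge\varepsilon$.** There is a nonrandom separable closed subspace $Y$ containing all possible $x_n$ and $\theta_n$. Indeed, either $X$ is separable, or $\Xi$ is countable and there are only countably many possible iterates. In (a), $\Xi$ is necessarily countable.

Let $Q=\{x\in Y:\|x\|\le\rho\}$, a weakly compact set. Choose functionals $y_i^*$ of norm at most one that separate the points of $Y$. Then
$$\omega(x,y)=\sum_{i\ge1}2^{-i}|\langle y_i^*,x-y\rangle|\le\|x-y\|$$
metrizes the weak topology of $Q$.

Fix $\varepsilon>0$. The set $Q_\varepsilon=\{x\in Q:h(x)\ge\varepsilon\}$ is weakly compact, and it misses $\Omega$ by Lemma 2.1(4). For $p\in Q_\varepsilon$ and $l\in\mathbb N$, let $A_l(p)$ be the set of all $\xi$ such that
$$d_{\xi,n}(y)\ge1/l\quad\text{whenever }n\ge l,\ y\in Q,\ \omega(y,p)\le2/l.$$

Suppose that $\xi$ lies in no $A_l(p)$. Then there are $n_l\ge l$ and $y_l\rightharpoonup p$ with $d_{\xi,n_l}(y_l)\to0$. By (3.8) and Lemma 2.1, $T_{\xi,n_l}y_l-y_l\to0$. Hence $p\in F_\xi$ by (A2).

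Since $p\notin\Omega$, some $A_l(p)$ is nonempty in the deterministic case. In the random case these sets are $\pi$-measurable, by (M) and Lemma 2.4(2) applied to their complements. So one of them contains an $\mathcal S$-measurable set of positive measure.

Choose such an $l=l(p)$ for each $p$, and cover $Q_\varepsilon$ by finitely many of the sets $\{x\in Q:\omega(x,p)<1/l(p)\}$. We obtain finitely many nonrandom triples $(Z,A,\delta)$, with $0<\delta\le1$, having the following properties. The sets $Z$ cover $Q_\varepsilon$. Each $A$ is nonempty, and $\pi(A)>0$ in the random case. Moreover,
$$\xi\in A,\ \ n\ge1/\delta,\ \ x\in Z,\ \ y\in Q,\ \ \|y-x\|\le\delta\quad\Longrightarrow\quad d_{\xi,n}(y)\ge\delta. \tag{3.12}$$
With $\tau_m(Z)=\mu(\{n\in J_m:x_{n+1}\in Z\})$, condition (S2) gives
$$s_m\le2\varepsilon+\sup_Q|h|\sum_Z\tau_m(Z)+o(1). \tag{3.13}$$

**Step 3: Blocks that activate $A$ spend little weight in $Z$.** Fix a triple $(Z,A,\delta)$ and a fine partition. Let $W$ be the union of the blocks in which no element of $A$ is activated. We claim that
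$$\tau_m(Z)\le\mu(W\cap J_m)+o(1), \tag{3.14}$$
where the $o(1)$ does not depend on the order.

Let $G=[a,b]$ be a block with $a\ge1/\delta$. Suppose that it contains an $n$ with $x_{n+1}\in Z$ and a $k$ with $\xi_k\in A$. If $\|\theta_k-x_{n+1}\|\le\delta$, then $d_k\ge\delta$ by (3.12). Otherwise the chain
$$x_a,\theta_a,r_a,x_{a+1},\dots,\theta_b,r_b,x_{b+1},$$
which has $3|G|$ moves, contains two points more than $\delta$ apart. In either case,
$$\sum_{i\in G}e_i\ge\min\{\delta,\Psi_{\rho,\delta}(|G|)\}.$$
Thus $\mu(G)\le\gamma(G)\sum_{i\in G}e_i$, where $\gamma(G)=\mu(G)/\min\{\delta,\Psi_{\rho,\delta}(|G|)\}$. By fineness, $\gamma(G)\to0$ along the partition.

For large $m$, the blocks meeting $J_m$ start after $1/\delta$ and form an interval of weight at most $4$. By (3.10), those of the kind just considered have total weight at most
$$5\Lambda'\max\{\gamma(G):G\cap J_m\ne\emptyset\}.$$
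This tends to zero, which proves (3.14).

**Step 4: Proof of (a) and (b).** In (a), use for each triple the partition belonging to some $\xi\in A$. Then $W$ is finite and $\tau_m(Z)\to0$. By (3.13), $\limsup s_m\le2\varepsilon$ for every $\varepsilon>0$, and Step 1 applies.

For a random order, put $\beta_L=\mathbb P(\xi_1,\dots,\xi_L\notin A)$. Ergodicity and $\pi(A)>0$ give $\beta_L\to0$. Use blocks of constant length $L$. By stationarity, $\mathbb E\mu(W\cap J_m)\le2\beta_L$. Letting $m\to\infty$ and then $L\to\infty$ in (3.14), we get $\mathbb E\tau_m(Z)\to0$. By (3.13), $\mathbb Es_m\to0$, which proves (b).

For (c) and (d) it suffices to show that $\tau_m(Z)\to0$ almost surely for each triple. Indeed, only countably many triples arise from $\varepsilon=1,\frac12,\frac13,\dots$.

**Step 5: Proof of (c).** Use blocks of length $2L$. Let $\chi_n$ be the indicator of the event $\{\xi_n,\dots,\xi_{n+L-1}\notin A\}$, with $\chi_n=0$ for $n\le0$. Then $1_W(n)\le\chi_n+\chi_{n-L+1}$. By Birkhoff's theorem, almost surely
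$$V_k:=\sum_{n=1}^k(\chi_n+\chi_{n-L+1}-2\beta_L)=o(k).$$
Write $J_m=[a,b]$, with $m\ge2$. Summation by parts and the monotonicity of $\mu_n$ give
$$\Big|\sum_{n=a}^b\mu_n(V_n-V_{n-1})\Big|\le\sup_{k\ge a-1}\frac{|V_k|}k\,\Big(a\mu_a+b\mu_b+\sum_{k=a}^{b-1}k(\mu_k-\mu_{k+1})\Big).$$
The bracket equals $(2a-1)\mu_a+\mu(J_m)$, which is bounded. Hence $\limsup_m\mu(W\cap J_m)\le4\beta_L$ almost surely. Now apply (3.14) and let $L\to\infty$.

**Step 6: Proof of (d).** Use blocks of length $L$, and let $\bar\mu_m=\sup_{n\ge m}\mu_n=o(1/\log m)$. In
$$\mu(W\cap J_m)=\sum_G\mu(G\cap J_m)\,1_{\{G\subset W\}}$$
the indicators are independent. The coefficients are at most $L\bar\mu_m$, and their sum is at most $2$. By Lemma 2.4(1), for $t>0$,
$$\mathbb P\big(\mu(W\cap J_m)>2\beta_L+t\big)\le\exp\big(-t^2/(L\bar\mu_m)\big).$$
The right side is summable in $m$. By the Borel–Cantelli lemma, $\limsup_m\mu(W\cap J_m)\le2\beta_L$ almost surely. Apply (3.14) and let $L\to\infty$. $\square$

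The three conditions are sharp in the following sense.

**Theorem 3.6.** *Let $\{\mu_n\}$ satisfy (S1), and take $\sigma_n=0$. In each case below there are problems of Type II with $\Omega=\{0\}$, an anchor, starting points, and an order of the stated kind, for which $x_n\not\to0$. For the random orders this happens almost surely.*

**(i)** *$X=\mathbb R^2$, $f=\frac12\|\cdot\|_2^2$, and $\{G_j\}$ is any partition with $\liminf|G_j|\mu(G_j)>0$. The family is countable, and each problem is activated in all but finitely many blocks.*

**(ii)** *$X\ne\{0\}$, $f$ satisfies (F), $\{\mu_n\}$ is nonincreasing, and $\sup n\mu_n=\infty$. There are two problems, and the order is stationary and ergodic.*

**(iii)** *$X\ne\{0\}$, $f$ satisfies (F), $\{\mu_n\}$ is nonincreasing, and $\mu_n\log n\not\to0$. There are two problems, chosen by independent tosses of a fair coin.*

*Proof.* (i) We use the familiar fact that many projections through small angles turn a vector with little loss of length.

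Let $\Xi$ be the set of dyadic rationals in $[0,1]$. Let $F_\xi$ be the line through $0$ at angle $\xi\pi/2$, and let $T_{\xi,n}$ be the reflection in it. This is a problem of Type II with $k=0$, and $R_{\xi,n}$ is the orthogonal projection $P_\xi$ onto $F_\xi$. Take $v=(1,0)$ and $x_0=x_1=0$.

Put $m_j=\mu(G_j)$, so that $|G_j|m_j\ge c>0$ for large $j$. Since $\mu_n\to0$, we have $|G_j|\to\infty$. On the finitely many blocks with $|G_j|<6$, take $\xi_n=0$.

For any other block, let $L=L_j$ be the largest power of two with $4L+2\le|G_j|$. Then $L\ge|G_j|/10$. The block contains two disjoint intervals of length $2L+1$, and one of them, $I_j$, has $\mu(I_j)\le m_j/2$. On $I_j$ let $\xi_n$ run through
$$0,\ \tfrac1L,\ \tfrac2L,\ \dots,\ 1,\ \dots,\ \tfrac2L,\ \tfrac1L,\ 0,$$
and put $\xi_n=0$ on $G_j\setminus I_j$. Every index then occurs in all late blocks.

Write $G_j=[a,b]$, $t_j=\langle x_a,v\rangle$ and $y_k=P_{\xi_{k+1}}\cdots P_{\xi_b}v$, with $y_b=v$. Since the projections are self-adjoint, unrolling (3.1) gives
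$$t_{j+1}=\prod_{i=a}^b(1-\mu_i)\,\langle x_a,y_{a-1}\rangle+\sum_{k=a}^b\mu_k\prod_{i=k+1}^b(1-\mu_i)\,\langle v,y_k\rangle.$$
Every $y_k$ lies in the closed first quadrant. Moreover, $y_k=v$ for $k>\max I_j$, and $y_k=\kappa_jv$ for $k<\min I_j$, where for large $j$
$$\kappa_j=\cos^{2L}\frac{\pi}{2L}\ge1-\frac{\pi^2}{4L}\ge1-\frac{25}{|G_j|}\ge1-\frac{25}c\,m_j.$$
Hence $t_j\ge0$ for all $j$. With $c'=1+25/c$, we also get, for large $j$,
$$t_{j+1}\ge(1-c'm_j)(t_j+m_j/2). \tag{3.15}$$

Suppose that $x_n\to0$. Across an interval $I$ on which $\xi_n=0$, the number $1-\langle x_n,v\rangle$ is multiplied by $\prod_I(1-\mu_n)\le \exp(-\mu(I))$. So the weights of such intervals tend to zero as they move to infinity. The set $G_j\setminus I_j$ consists of at most two of them, and therefore $m_j\to0$.

Since also $t_j\to0$, (3.15) gives $t_{j+1}\ge t_j+m_j/4$ for large $j$. This contradicts $\sum m_j=\infty$.

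For (ii) and (iii), let $\Xi=\{0,1\}$, $T_{0,n}=I$ and $T_{1,n}\equiv0$. Take $v\ne0$ and $x_0=x_1=0$. Then $\nabla f(x_n)=(1-t_n)\nabla f(0)+t_n\nabla f(v)$, where $t_n\in[0,1]$ and
$$t_{n+1}=\mu_n+(1-\mu_n)(1-\xi_n/2)t_n.$$
If $\xi_n=0$ on an interval $I$, then $t_{\max I+1}\ge1-\exp(-\mu(I))$. It therefore suffices to find an order with $\pi(\{1\})>0$ that has arbitrarily late runs of zeros with weights bounded away from zero.

(ii) For $j\geq1$ choose $n_j$ with $n_j\mu_{n_j}\ge2^{j+5}$. Let $L_j=\lceil1/\mu_{n_j}\rceil$, and let $N_j$ be the power of two with $2^{j+1}L_j\le N_j<2^{j+2}L_j$. Let $\upsilon$ be a Haar-distributed $2$-adic integer. Put $\xi_n=0$ if $(\upsilon+n)\bmod N_j<L_j$ for some $j$, and $\xi_n=1$ otherwise.

This process is stationary and ergodic, because adding $1$ is an ergodic transformation of the $2$-adic integers. Also $\pi(\{0\})\le\sum_j2^{-j-1}=\frac12$. Since $2N_j\le2^{j+4}/\mu_{n_j}\le n_j/2$, the interval $(n_j/2,n_j]$ always contains a run of $L_j$ zeros. Its weight is at least $L_j\mu_{n_j}\ge1$.

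(iii) Let $L=\lceil\frac12\log_2n\rceil$. The probability that $(n/2,n]$ contains no run of $L$ zeros is at most
$$(1-2^{-L})^{\lfloor n/(2L)\rfloor}\le\exp\Big(-\frac{\lfloor n/(2L)\rfloor}{2\sqrt n}\Big),$$
which is summable in $n$. So almost surely such a run exists for all large $n$. Its weight is at least $L\mu_n\ge\frac12\mu_n\log n$, which does not tend to zero. $\square$

Combining the two theorems gives the following characterization.

**Corollary 3.7.** *Let $X\ne\{0\}$ be reflexive, let $f$ satisfy (F), and let $\{\mu_n\}$ be nonincreasing and satisfy (S1). Consider all admissible families with $\Omega\ne\emptyset$ and (M), all $v,x_0,x_1$, and all $\{\sigma_n\}$ satisfying (S2).*

1. *Algorithm (3.1) converges almost surely to $P^f_\Omega v$ for all such data and all stationary ergodic orders if and only if $\sup n\mu_n<\infty$.*
2. *It does so for all such data and all i.i.d. orders if and only if $\mu_n\log n\to0$.*

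For deterministic orders, take $\mu_n=(n+1)^{-a}$ with $0<a\le1$. Let the block starting at $n$ have length $\lceil n^b\rceil$, where $0\le b\le1$. Then $|G|\mu(G)$ is of order $n^{2b-a}$. In the cases of Lemma 2.3, convergence is therefore guaranteed for $b<a/2$, while in the plane it can fail for every $b\ge a/2$.

A cyclic order has blocks of constant length. For problems of Types I–IV we thus obtain the conclusion of [1, Theorem 3.4], with one problem per iteration and with the limit identified.

**Corollary 3.8.** *Assume (F), (S1) and (S2). If finitely many problems of Types I–IV have a common solution and are activated cyclically, then $x_n\to P_\Omega^fv$.*

## 4. Application of Theorem 3.5 to Variational Inequality Problems

For $A:X\to2^{X^*}$, let $VI(A,C)$ be the set of $x\in C$ for which some $a\in Ax$ satisfies $\langle a,y-x\rangle\ge0$ for all $y\in C$.

**Theorem 4.1.** *Assume (F), (S1) and (S2). For each $\xi\in\Xi$, let $C_\xi$ be closed and convex with $F_\xi=VI(A_\xi,C_\xi)\ne\emptyset$. Suppose that one of the following holds.*

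1. *$A_\xi$ is single-valued and $g_\xi(x,y)=\langle A_\xi x,y-x\rangle$ satisfies (P1)–(P4). In this case use the steps of Type I.*
2. *$A_\xi$ is maximal monotone, everywhere defined and bounded on bounded sets. In this case use the steps of Type III, with $B=A_\xi$ and with $M$ the normal cone operator $N_{C_\xi}$.*

*If $\Omega\ne\emptyset$, then assertions (a)–(d) of Theorem 3.5 hold, under their respective conditions.*

*Proof.* In the first case $F_\xi=EP(g_\xi,C_\xi)$. In the second, $F_\xi=(A_\xi+N_{C_\xi})^{-1}(0)$. Apply Lemma 3.2 and Theorem 3.5. $\square$

**Remark 4.2.** The results relate to earlier work as follows.

1. Compared with [1], the family may be infinite, only one problem is used per iteration, and the limit is identified. Joint weak continuity of the bifunctions is reduced to (P3), and $k=0$ is allowed. In a Hilbert space with $f=\frac12\|\cdot\|^2$, a Bregman inverse strongly monotone operator is monotone and nonexpansive, so Type III contains the inclusions of [1]. In general, $Res_M^f\circ B^f$ is of Type II whenever it has the quasi-nonexpansiveness and demiclosedness used in the proof in [1].
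2. Bounding the displacement during a cycle by the decrease of a distance is the idea behind quasi-cyclic orders [24]. Step 3 weighs that bound against the anchor, which produces (3.7).
3. The condition $\mu_n\log n\to0$ is known in stochastic approximation [4], and Theorem 3.6(iii) rests on the long runs of Erdős and Rényi [13]. The condition $\sup n\mu_n<\infty$ has a scalar counterpart for moving averages of ergodic processes [12]. Steps 2 and 3 reduce the nonlinear infinite-dimensional problem to such scalar questions. They use no conditional expectations, so independence is needed only in (d).

## 5. Examples

**Example 5.1 (an uncountable family in a non-mixing order).** Let $X=L_p(0,1)$ with $1<p<\infty$, and let $f=\frac1p\|\cdot\|^p$. Let $\xi\mapsto k_\xi\in X^*\setminus\{0\}$ and $\xi\mapsto y(\xi)\in\mathbb R$ be Borel maps on $[0,1)$. Assume that the equation
$$\int_0^1k_\xi(s)x(s)\,ds=y(\xi)\quad\text{for almost every }\xi$$
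has a solution.

Let $T_{\xi,n}$ be the Bregman projection onto the hyperplane $\langle k_\xi,x\rangle=y(\xi)$. This problem is admissible by Lemma 2.1(4) and the weak closedness of the hyperplane. The projection equals $\nabla f^*(\nabla f(x)+\lambda k_\xi)$, where $\lambda$ is the root of a continuous strictly increasing function depending measurably on $(\xi,x)$. So (M) holds.

Take $v=0$, $\sigma_n=0$, $\mu_n=1/(n+1)$ and $\xi_n=t+n\alpha\bmod1$, with $\alpha$ irrational. By Theorem 3.5(c), for almost every $t$ the iterates converge in $L_p$ to the solution of least norm.

**Example 5.2 (Bregman inverse strong monotonicity alone is not enough).** Let $X=\mathbb R^3$ and $f(x)=\frac14\sum x_i^4$, which satisfies (F). Put
$$a=(1,1,0),\qquad u_0=(1,-1,-11),\qquad u_1=(1,-1,1).$$
Let $P_0$ and $P_1$ be the Bregman projections onto the lines $a+\mathbb Ru_0$ and $\mathbb Ru_1$. Let $M$ be the normal cone operator of the first line, and let $B=\nabla f-\nabla f\circ P_1$.

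Then $B^f=P_1$ and $\langle Bx,u_1\rangle=0$ for all $x$. So $B$ is Bregman inverse strongly monotone, and $T=Res^f_{\lambda M}\circ B^f=P_0P_1$ for every $\lambda>0$.

Put $\zeta(x)=\langle\nabla f(x),u_1\rangle$. Then $P_1x=tu_1$ with $3t^3=\zeta(x)$, and $Tx=a+su_0$ with $6s+14643s^3=-9t^3$. Therefore
$$\zeta(x)=-2s-4881s^3,\qquad\zeta(Tx)=6s-1329s^3.$$
A fixed point must satisfy $8s+3552s^3=0$. Since $\zeta(a)=0$, we get $F(T)=\{a\}$.

In algorithm (3.1) of [1], take $C=X$, $g_1=0$, $S_1=I$, $v=0$, $\sigma_n=0$, $\beta_n=\gamma_n=\eta_n=\frac18$ and $\delta_{n,1}=\frac58$. The hypotheses of [1, Theorem 3.4] hold, with solution set $\{a\}$. The iteration becomes
$$\nabla f(x_{n+1})=(1-\mu_n)\big(\tfrac38\nabla f(x_n)+\tfrac58\nabla f(Tx_n)\big).$$
Thus $\zeta_n=\zeta(x_n)$ satisfies $\zeta_{n+1}=(1-\mu_n)H(\zeta_n)$, where
$$H(-2s-4881s^3)=3s-2661s^3.$$

The map $H$ is at most three-to-one. So, for all but countably many values of $\zeta_1$, no $\zeta_n$ vanishes. For such a start, $\zeta_n\to0$ would imply $|\zeta_{n+1}/\zeta_n|\to\frac32$, which is impossible. Hence $x_n\not\to a$, and [1, Theorem 3.4] needs a further hypothesis on the pairs $(B,M)$.

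## 6. Conclusion

Under (F), the anchored inertial iteration solves consistent infinite families of problems of Types I–IV while using one problem per step. For nonincreasing weights, and under (M), we found the exact conditions for almost sure convergence under all i.i.d. orders and under all stationary ergodic orders. For deterministic orders and the functions of Lemma 2.3, the condition $|G|\mu(G)\to0$ is sufficient, and it is sharp for countable families in the plane. We do not know whether it can be relaxed for finite families.

## References

1. B. Ali and A.A. Alasan, *Modified inertial subgradient extragradient-type algorithm for zeros and fixed point problems in Banach spaces*, Sahand Commun. Math. Anal., 24 (2027), pp. 45-82.
2. H.H. Bauschke, *The approximation of fixed points of compositions of nonexpansive mappings in Hilbert space*, J. Math. Anal. Appl., 202 (1996), pp. 150-159.
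3. H.H. Bauschke, J.M. Borwein and P.L. Combettes, *Bregman monotone optimization algorithms*, SIAM J. Control Optim., 42 (2003), pp. 596-636.
4. M. Benaïm, *Dynamics of stochastic approximation algorithms*, Séminaire de Probabilités XXXIII, Lecture Notes in Math. 1709, Springer, (1999), pp. 1-68.
5. Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis, Vol. 1*, Amer. Math. Soc., Providence, (2000).
6. M.N. Bùi and P.L. Combettes, *Bregman forward-backward operator splitting*, arXiv:1908.03878.
7. D. Butnariu and A.N. Iusem, *Totally Convex Functions for Fixed Points Computation and Infinite Dimensional Optimization*, Kluwer, Dordrecht, (2000).
8. C. Castaing and M. Valadier, *Convex Analysis and Measurable Multifunctions*, Lecture Notes in Math. 580, Springer, (1977).
9. Y. Censor, A. Gibali and S. Reich, *The subgradient extragradient method for solving variational inequalities in Hilbert space*, J. Optim. Theory Appl., 148 (2011), pp. 318-335.
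10. P.L. Combettes, *Strong convergence of block-iterative outer approximation methods for convex optimization*, SIAM J. Control Optim., 38 (2000), pp. 538-565.
11. P.L. Combettes and J.I. Madariaga, *A geometric framework for stochastic iterations*, preprint, (2025).
12. A. del Junco and J.M. Steele, *Moving averages of ergodic processes*, Metrika, 24 (1977), pp. 35-43.
13. P. Erdős and A. Rényi, *On a new law of large numbers*, J. Analyse Math., 23 (1970), pp. 103-111.
14. B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., 73 (1967), pp. 957-961.
15. N. Hermer, D.R. Luke and A. Sturm, *Random function iterations for consistent stochastic feasibility*, Numer. Funct. Anal. Optim., 40 (2019), pp. 386-420.
16. D.V. Hieu, *Halpern subgradient extragradient method extended to equilibrium problems*, RACSAM, 111 (2017), pp. 823-840.
17. S.A. Hirstoaga, *Iterative selection methods for common fixed point problems*, J. Math. Anal. Appl., 324 (2006), pp. 1020-1035.
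18. H. Iiduka, *Two stochastic optimization algorithms for convex optimization with fixed point constraints*, Optim. Methods Softw., 34 (2019), pp. 731-757.
19. C. Izuchukwu, S. Reich and Y. Shehu, *Convergence of two simple methods for solving monotone inclusion problems in reflexive Banach spaces*, arXiv:2206.08240.
20. J.I. Madariaga, *An abstract stochastic Haugazeau method for best approximation*, preprint.
21. S. Reich and S. Sabach, *A strong convergence theorem for a proximal-type algorithm in reflexive Banach spaces*, J. Nonlinear Convex Anal., 10 (2009), pp. 471-485.
22. R.T. Rockafellar, *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc., 149 (1970), pp. 75-88.
23. F. Stonyakin, A. Gasnikov, P. Dvurechensky, M.S. Alkousa and A. Titov, *Generalized mirror prox for monotone variational inequalities: universality and inexact oracle*, arXiv:1806.05140.
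24. P. Tseng, *On the convergence of the products of firmly nonexpansive mappings*, SIAM J. Optim., 2 (1992), pp. 425-434.
25. P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim., 38 (2000), pp. 431-446.
26. M.O. Uba, *A hybrid method for countable equilibrium, variational inequality and maximal monotone inclusion problems with fixed point constraints*, arXiv:2606.00575.
27. M.O. Uba, *Strong convergence for countable generalized Bregman nonexpansive-type mappings with equilibrium and variational inequality constraints*, arXiv:2608.04427.
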